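# Online Bin Covering with Frequency Predictions: The Price of an Unknown Input Length

Claude

*Autonomous unpublished manuscript*

## Abstract

In online discrete bin covering, items whose sizes come from a known set $S\subseteq(0,1]$ of $k$ values are assigned irrevocably to bins, with the aim of filling many bins to level $1$. Berg and Kamali showed that correctly predicted frequencies of the sizes allow a competitive ratio of $1-\alpha$, even when the input length is unknown. We determine how far this guarantee can be strengthened, up to constant factors and in the worst case over $S$.

With perfect predictions, the optimal loss is $\Theta(\min\{k,\sqrt{\mathrm{OPT}}\})$ bins, and the optimal additive term for ratio $1-\alpha$ is $\Theta(\min\{k,1/\alpha\})$. Next, suppose that the number of items above each size threshold is mispredicted by at most $\xi\cdot\mathrm{OPT}$, for a given $\xi\le1$. Among $(1-\alpha)$-consistent algorithms, the best ratio on such inputs is
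$$\frac1{1+\Theta(\sqrt\xi+\xi/\alpha)}.$$
Our algorithms are deterministic, and our impossibility results allow randomization. If the length is known, perfect predictions cause no loss, and the ratio at error $\xi$ is at least $1-2\xi$.

## 1 Introduction

*Bin Covering* asks for a partition of a multiset of items into bins so that as many bins as possible have total size at least $1$. In the online problem, each item must be placed before the next is revealed. The algorithm *Dual-Next-Fit* (DNF), which fills one bin at a time, has competitive ratio $\frac12$ [2], and this is optimal [9].

Berg and Kamali [5] considered a finite set $S$ of sizes and supplied the algorithm with a prediction of the fraction of items of each size. When the prediction is correct, their *Group Covering* algorithm covers $(1-\alpha)\mathrm{OPT}-b$ bins. Their constant $b$ exceeds $(\tau_S/\alpha)^2$, where $\tau_S$ is the number of bin types. This number is exponential in $k$ for $F_k=\{\frac1k,\frac2k,\dots,1\}$, and it is unbounded already for sets of two sizes.

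We ask how small $b$ can be, and how much of the guarantee survives a slightly wrong prediction. Both answers are governed by the one number that frequencies omit, the length of the input.

### 1.1 Previous Work

Besides Group Covering, [5] gives hybrid algorithms with consistency about $1-\alpha$ and robustness $\alpha$. It also shows that the robustness cannot exceed about $2\alpha$ on $F_k$ for large $k$. It gives no lower bound on $b$ and no trade-off at intermediate errors, and we know of no later result of either kind. Bin covering with error-free advice is studied in [6, 7].

For bin packing, Angelopoulos, Kamali, and Shadkami [1] bound the competitive ratio in terms of the $L^1$ error of frequency predictions, with a coefficient linear in the integer bin capacity. Darmasubramanian et al. [10] obtain near-optimal packings from samples. Shor [19] proved an $\Omega(\sqrt{n\log n})$ loss for packing $n$ uniformly random items with $n$ unknown. His bound comes from sampling fluctuations, which are absent when frequencies are exact. Conflicts between consistency and tolerance to small errors are known for other online problems [4, 12].

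We use several earlier ideas. Placeholders and the division of the input between two algorithms come from [1, 5]. Our rounding is a version of geometric grouping [15]; see [8, 14] for grouping and linear programming in bin covering. Gluing small items together is due to Rothvoß [18] and Hoberg and Rothvoss [13]. Perturbed three-item instances were used in [11] against offline algorithms confined to the patterns of a fractional solution. Proposition 6 uses Behrend's digit encoding [3].

### 1.2 Contribution

The *loss* of an algorithm is $\mathrm{OPT}$ minus its profit. The *error* $\eta$ is the largest difference, over all thresholds, between the true and the predicted number of items of at least that size. Below, $c>0$ and $C\ge1$ are absolute constants. All impossibility results hold for randomized algorithms.

**Perfect predictions:** Exact frequencies still leave a square-root loss.

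**Theorem 1.** *For every set of $k$ sizes, some deterministic algorithm has loss $O(\min\{k,\sqrt{\mathrm{OPT}}\})$ whenever $\eta=0$. Conversely, for all $k$ and $N$ there is a set of $k$ sizes on which every algorithm has an instance with $\eta=0$, $\mathrm{OPT}\le N$, and loss at least $c\min\{k,\sqrt N\}-4$.*

**Erroneous predictions:** We present an algorithm, *Bundle Covering* ($\mathrm{BC}_\alpha$), whose additive term and error coefficient both have optimal order. Neither depends on the smallest size.

**Theorem 2.** *Let $\alpha\in[0,1]$ and $\mu=\min\{k,1/\alpha\}$.*

1. *For every set of $k$ sizes, the deterministic algorithm $\mathrm{BC}_\alpha$ covers at least $(1-\alpha)\mathrm{OPT}-C\mu(\eta+1)$ bins.*
2. *Suppose an algorithm always covers at least $(1-\alpha)\mathrm{OPT}-a\eta-b$ bins, with $a,b\ge0$. If $S=F_k$, then $a\ge c\mu-1$. For a suitable set $S$ of $k$ sizes, $b\ge c\mu-4$.*

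Let $R(\alpha,\xi)$ be the supremum of the ratios that, for every finite $S$, some $(1-\alpha)$-consistent algorithm attains on all instances with $\eta\le\xi\cdot\mathrm{OPT}$. The algorithm may depend on $\alpha$ and $\xi$.

**Theorem 3.** *For all $\alpha,\xi\in(0,1]$,*
$$R(\alpha,\xi)=\frac1{1+\Theta(\sqrt\xi+\xi/\alpha)}.$$

At $\xi=1$, this gives the order $\Theta(\alpha)$ of the robustness bounds in [5]. The decline starts much earlier. For small $\alpha$ and large $k$, an error of $100\alpha\cdot\mathrm{OPT}$ already pushes every $(1-\alpha)$-consistent algorithm for $F_k$ below the ratio $\frac12$ of DNF (Lemma 7).

**Known length:** If the length is supplied as well, the loss is at most $2\lceil\eta\rceil$ (Proposition 11). Thus the lower bounds above are caused by the unknown length.

## 2 Preliminaries

### 2.1 Online Discrete Bin Covering

An instance consists of a sequence $\sigma$ of $n$ items from $S$ and a probability vector $\hat f$ on $S$. The algorithm knows $S$ and $\hat f$, but not $n$. The *level* of a bin is the total size of its items, and a bin is *covered* if its level is at least $1$. We place no restriction on running time.

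With $N_\sigma(s)$ denoting the number of items of size at least $s$, the error is
$$\eta=\max_{s>0}\Big|N_\sigma(s)-n\sum_{s'\ge s}\hat f(s')\Big|.$$
The prediction is perfect exactly when $\eta=0$. The quantity $\eta/n$ is the Kolmogorov distance between the true and predicted frequencies. It is at most their $L^1$ distance, and distributions can be learned in this distance from a number of samples independent of $S$ [16].

In impossibility proofs we assume that no item is added to a covered bin, since such an item could be given a bin of its own.

### 2.2 Performance Measures

We write $\mathrm{ALG}(\sigma)$ for the expected number of covered bins, suppressing $\hat f$. An algorithm has *ratio $\rho$ at error $\xi$* if there is a constant $b$ such that $\mathrm{ALG}(\sigma)\ge\rho\,\mathrm{OPT}(\sigma)-b$ whenever $\eta\le\xi\,\mathrm{OPT}(\sigma)$. It is *$\rho$-consistent* if this holds for $\xi=0$. The constant may depend on $S$ and on the algorithm.

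### 2.3 Fractional Coverings

A *supply* is a finitely supported function $r:(0,\infty)\to\mathbb R_{\ge0}$, and $r(s)$ is the *rate* of size $s$. Put $|r|=\sum_sr(s)$ and $\bar r(s)=\sum_{s'\ge s}r(s')$.

A *configuration* $K$ is a multiset of sizes with sum at least $1$, and $K(s)$ is the multiplicity of $s$ in it. Only the finitely many minimal configurations on the support of $r$ matter in the program
$$\mathrm{LP}(r)=\max\Big\{\sum_Kx_K:\ x\ge0,\ \sum_KK(s)x_K\le r(s)\text{ for all }s\Big\}.$$
Its value is homogeneous in $r$. A basic optimal solution uses at most as many configurations as $r$ has sizes.

We identify $\sigma$ with its vector of item counts, so $\mathrm{OPT}(\sigma)\le\mathrm{LP}(\sigma)$. Since $\mathrm{LP}(\sigma)$ is at most the total size of $\sigma$, and DNF fills each bin to less than $2$,
$$\mathrm{LP}(\sigma)\le2\,\mathrm{DNF}(\sigma)+1.\tag{1}$$
To *glue* means to replace an amount $z$ of size $s$ and an amount $z$ of size $s'$ by an amount $z$ of size $s+s'$.

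**Lemma 4.** *Gluing does not increase $\mathrm{LP}$. If $d\ge0$ and $\bar r'(s)\ge\bar r(s)-d$ for all $s$, then $\mathrm{LP}(r')\ge\mathrm{LP}(r)-d$.*

*Proof.* Take a solution for a glued supply $g$. Replace each occurrence of $s+s'$ by $s$ and $s'$, independently with probability $z/g(s+s')$. The expected solution is feasible for the original supply and has the same value.

For the second claim, lay out each supply along $[0,\infty)$ in decreasing order of size, giving each size an interval as long as its rate. By assumption, the size at position $y$ of $r'$ is at least the size at position $y+d$ of $r$.

In a solution for $r$, give each member of each configuration a uniformly random position in the interval of its size. Delete configurations having a position below $d$, and move all remaining positions down by $d$ into $r'$. The expected deleted weight is at most $d$, and the expected solution is feasible for $r'$. ∎

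## 3 Unknown-Length Setting

### 3.1 An Impossibility Result for Perfect Predictions

We repeat a block made of $h$ gadgets. A single gadget cannot be used up by bins of level exactly $1$ formed within it, but two copies can. An offline algorithm handles an odd number of blocks by mixing different gadgets once. An online algorithm must either mix over and over, or leave many items waiting.

Call a list $(u_1,v_1),\dots,(u_h,v_h)$ of pairs of nonnegative integers *rigid* if, whenever $i,j,l$ are not all equal,
$$u_j+u_l\le2u_i\quad\Longrightarrow\quad v_j+v_l<2v_i.$$
The $u_i$ are then distinct, because $u_i=u_j$ with $i\ne j$ would give both $v_j<v_i$ and $v_i<v_j$.

**Lemma 5.** *Take a rigid list of length $h$ with $u_i\le U$ and $v_i\le V$, for positive integers $U,V$. For every integer $G\ge1000U$, there are $9h$ sizes in $F_G$ on which every algorithm has an instance with $\eta=0$, $\mathrm{OPT}\le3000hV$, and loss at least $h/12-3$.*

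*Proof.* Put $Q=1000V$ and $s_0=\lfloor0.3G\rfloor/G$. Gadget $i$ has the following nine items. Their weights are used only in the analysis.

| Item | Labels | Size | Weight |
|---|---|---|---|
| small $(i,t)$ | $t\in\{0,1,2,3,4,6\}$ | $s_0-(11u_i+t)/G$ | $0.3-(11v_i+t)/Q$ |
| large $(i,g)$ | $g\in\{2,6,8\}$ | $1-2s_0+(22u_i+g)/G$ | $0.4+(22v_i+g)/Q$ |

All $9h$ sizes are distinct. Sizes and weights of small items lie in $[0.28,0.3]$, and those of large items lie in $[0.4,0.44]$. Both sets of labels sum to $16$, so each gadget has total weight $3$.

**Weights of covered bins.** A covered bin has three or four items, and three small items do not cover a bin. A bin with four items, or with three items of which at least two are large, has weight at least $1.08$.

It remains to consider a large item $(i,g)$ with small items $(j,t)$ and $(l,t')$. Here
$$G(\text{level}-1)=11(2u_i-u_j-u_l)+(g-t-t'),$$
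$$Q(\text{weight}-1)=11(2v_i-v_j-v_l)+(g-t-t'),$$
and $-10\le g-t-t'\le8$. If the bin is covered, then $u_j+u_l\le2u_i$. Unless $i=j=l$, rigidity gives weight at least $1+1/Q$. If $i=j=l$, the two right-hand sides are the same nonnegative integer.

Hence every covered bin is of one of two kinds:

- *tight*, with $i=j=l$, $g=t+t'$, and weight $1$;
- *heavy*, with weight at least $1+1/Q$.

Since $5$ and $7$ are not labels, a tight bin containing $(i,1)$ contains two copies of it.

**The instances.** Let the block $B$ contain one item of each of the $9h$ sizes, and let $\hat f$ be uniform on these sizes. The prediction is perfect for every repetition $B^j$.

Two copies of a gadget cover six bins. Their labels $(g;t,t')$ are
$$(2;0,2),\quad(2;1,1),\quad(6;0,6),\quad(6;3,3),\quad(8;2,6),\quad(8;4,4).$$
A single block covers at least $3(h-1)$ bins. Indeed, sort the gadgets by increasing $u_i$, and give each large item of gadget $i+1$ two small items of gadget $i$. Therefore
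$$3hj-3\le\mathrm{OPT}(B^j)\le3hj.$$

**The online algorithm.** After $B^j$, let $X_j$ be the number of heavy bins and $Y_j$ the number of items in uncovered bins. Counting weight gives
$$3hj-\mathrm{ALG}(B^j)\ge\mathbb E[X_j]/Q+\mathbb E[Y_j]/4.$$
Let $L$ be the maximum of the left-hand side over $0\le j\le Q$.

For each gadget $i$ and each $j\ge1$, some copy of $(i,1)$ lies in an uncovered bin after block $j-1$, in an uncovered bin after block $j$, or in a heavy bin covered during block $j$. To see this, suppose the first two alternatives fail. Then the bin of the copy arriving in block $j$ is covered during that block and contains no second copy, so it is heavy. Thus
$$h\le Y_{j-1}+Y_j+4(X_j-X_{j-1}).$$
Sum over $j=1,\dots,Q$ and take expectations. This gives $hQ\le8LQ+4LQ$, so $L\ge h/12$. The loss on the maximizing $B^j$ is at least $L-3$, and its optimum is at most $3hQ$. ∎

Suppose an algorithm covers $(1-\alpha)\mathrm{OPT}-b$ bins on these instances. Then $b\ge h/12-3-3000\alpha hV$, and so
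$$72000\,\alpha V\le1\quad\Longrightarrow\quad b\ge h/24-3.\tag{2}$$

*Proof of the lower bound in Theorem 1 and of the bound on $b$ in Theorem 2.* The list $(i^2,i)$, $1\le i\le h$, is rigid. Indeed, $j^2+l^2\le2i^2$ implies $(j+l)^2+(j-l)^2\le4i^2$, so $j+l<2i$ unless $j=l=i$. Here $V=h$.

For Theorem 1, apply Lemma 5 with $h=\lfloor\min\{k,\sqrt N\}/55\rfloor$. For Theorem 2, apply (2) with $h=\lfloor\mu/72000\rfloor$. Both claims are trivial if $h=0$. Otherwise, add unused sizes of predicted frequency zero until $|S|=k$. ∎

The bound on $b$ also holds on $F_k$ itself, up to a subpolynomial factor when $\alpha$ is near $1/k$.

**Proposition 6.** *Let $\mu=\min\{k,1/\alpha\}\ge2$ and $b\ge0$. Suppose an algorithm for $F_k$ covers $(1-\alpha)\mathrm{OPT}-b$ bins whenever $\eta=0$. Then $b\ge\mu/2^{O(\sqrt{\log\mu})}-4$. If moreover $\max\{k,1/\alpha\}\ge\mu^{1+2/d}$ for an integer $d\ge1$, then $b\ge c_d\mu-4$, where $c_d>0$ depends only on $d$.*

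*Proof.* For $x\in\{0,\dots,M-1\}^d$, let $e(x)=\sum_{j=1}^dx_j(2M)^{j-1}$, and put $D=2dM^2>2\|x\|^2$. We claim that both lists
$$\big(De(x)+\|x\|^2,\ e(x)\big)_x\qquad\text{and}\qquad\big(e(x),\ De(x)-\|x\|^2\big)_x$$
are rigid.

Consider $x,y,z$, not all equal. If $e(y)+e(z)-2e(x)\ne0$, its sign is the sign of the corresponding difference in both coordinates, by the choice of $D$. If it is zero, then $y+z=2x$, since no carries occur. In that case $\|y\|^2+\|z\|^2>2\|x\|^2$. So the premise of rigidity fails in the first list, and its conclusion holds in the second. This proves the claim.

Each list has length $h=M^d$. One coordinate is at most $2^dh$, and the other is at most $2^{d+1}dM^2h$. Lemma 5 with $G=k$, and (2), apply as soon as $72000U\le k$ and $72000V\le1/\alpha$. Put $A=72000\cdot2^{d+1}d$.

For the second assertion, take $M=\lfloor(\mu/A)^{1/d}\rfloor$. Use the first list if $k\ge1/\alpha$, and the second otherwise. Both requirements hold, and $h\ge\mu/(2^dA)$ when $M\ge1$.

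For the first assertion, take $d=\lceil\sqrt{\log_2\mu}\rceil$ and $M=\lfloor(\mu/A)^{1/(d+2)}\rfloor$. Both requirements hold for either list. When $M\ge1$,
$$h\ge2^{-d}(\mu/A)^{d/(d+2)}=\mu/2^{O(\sqrt{\log\mu})}.$$
In both cases $M=0$ means $\mu<A$, and the assertion follows from $b\ge0$. ∎

### 3.2 A Trade-Off Between Consistency and Error Tolerance

The next input alternates between two interleaved sets of sizes. In the middle of a round, the prediction is nearly correct. However, covering bins with the newly arrived items wastes volume that is needed if the input continues.

**Lemma 7.** *Let $h\ge1$ be an integer, $k\ge24h$, $\xi\in(0,1]$, and $\alpha,\gamma\ge0$. Suppose an algorithm for $F_k$ is $(1-\alpha)$-consistent and has ratio $1-\gamma$ at error $\xi$. Then:*

*(a) if $h\xi\ge1$, then $1-\gamma\le24\alpha h$;*

*(b) $1\le8\gamma T+72\alpha h$, where $T=\lceil1/(2h\xi)\rceil$.*

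*Proof.* The interval $[k/(12h),k/(6h)]$ has length at least $2$, so it contains an integer $d\equiv k\pmod2$. Put $w=d/k$ and
$$s_i=\tfrac12+\tfrac12(2i-2h-1)w\in F_k,\qquad1\le i\le2h.$$
Then $s_i+s_j=1+(i+j-2h-1)w$, $3s_1\ge1+w$, and $s_{2h}<1$. So a covered bin has two or three items. It is either *exact*, consisting of $s_i$ and $s_{2h+1-i}$, or has level at least $1+w$. An exact bin contains one even-indexed and one odd-indexed item.

Let $\hat f$ be uniform on the $s_i$. For a large integer $p$, let $E$ contain $2p$ copies of each even-indexed size, and let $O$ contain $2p$ copies of each odd-indexed size. Put $B_j=(EO)^j$ and $A_j=B_jE$.

The error is $0$ on $B_j$. On $A_j$, the counts deviate from their predictions alternately by $+p$ and $-p$, so the error is $p$.

In each of these sequences, all items can be arranged in covering pairs: use exact bins for $B_j$, and pair $s_i$ with $s_{2h+2-i}$ in the last $E$. Hence
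$$\mathrm{OPT}(B_j)=2hpj,\qquad\mathrm{OPT}(A_j)=2hpj+hp.$$
Let $X$ be the expected number of covered bins that are not exact, and $Y$ the expected number of items in uncovered bins. Counting items, the loss on each of these sequences is at least $Y/2$. Counting volume, the loss on $B_j$ is at least $wX$. Let $b$ be an additive constant valid for both guarantees. Since $w\ge1/(12h)$,
$$X(B_j)\le12h(2\alpha hpj+b).\tag{3}$$

**Proof of (a).** The sequence $A_0=E$ has error $p\le\xi\,\mathrm{OPT}(E)$ and admits no exact bin. Thus
$$(1-\gamma)hp-b\le X(E)\le X(B_1).$$
Apply (3), divide by $hp$, and let $p\to\infty$.

**Proof of (b).** For $T\le j<2T$, both $A_j$ and $B_j$ satisfy $\eta\le\xi\,\mathrm{OPT}$ and $\mathrm{OPT}\le4hpT$. So on both, $Y\le2(4\gamma hpT+b)$.

Consider the $2hp$ items arriving between $B_j$ and $A_j$. After $A_j$, each is in an uncovered bin, in a newly covered bin that is not exact, or in an exact bin. In the last case, its odd-indexed partner was in an uncovered bin after $B_j$. Therefore
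$$2hp\le Y(A_j)+3\big(X(A_j)-X(B_j)\big)+Y(B_j).$$
Since $X$ never decreases, summing over $j$ and applying (3) to $B_{2T}$ gives
$$2hpT\le4T(4\gamma hpT+b)+36h(4\alpha hpT+b).$$
Divide by $2hpT$ and let $p\to\infty$. ∎

*Proof of the bound on $a$ in Theorem 2.* Let $h=\lfloor\mu/50\rfloor$; we may assume $h\ge1$. Apply Lemma 7(a) with $\xi=1/h$ and $\gamma=\alpha+a/h$. It gives $a\ge h(1-\alpha-24\alpha h)\ge h/2$. ∎

*Proof of the upper bound on $R$ in Theorem 3.* Put $\phi=\sqrt\xi+\xi/\alpha$. Suppose the ratio $1-\gamma$ is attainable for every $S$, where $0<\gamma<1$. We show that $\gamma/(1-\gamma)=\Omega(\phi)$.

The algorithms in question are $(1-\beta)$-consistent for $\beta=\min\{\alpha,\gamma\}$. Suppose $\gamma<1/144$, and apply Lemma 7(b) with $\beta$ in place of $\alpha$ and
$$h=\lfloor1/(144\beta)\rfloor\ge1/(288\beta).$$
We get $\gamma\ge1/(16T)$. This forces $T>1$, so $T\le1/(h\xi)$ and $\gamma\ge\xi/(4608\beta)$. Consequently $\gamma\ge\xi/(4608\alpha)$ and $\gamma^2\ge\xi/4608$. In all cases, therefore, $\gamma=\Omega(\min\{1,\phi\})$.

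This suffices when $\xi/\alpha\le96$, since then $\phi\le97$. Otherwise, Lemma 7(a) with $h=\lceil1/\xi\rceil\le2/\xi$ gives $1-\gamma\le48\alpha/\xi\le\frac12$. Hence $\gamma/(1-\gamma)\ge\xi/(96\alpha)\ge\phi/192$. ∎

### 3.3 An Algorithm with an Optimal Additive Term

Following a basic fractional solution costs about one bin for each size. Grouping reduces the number of sizes to $O(1/\alpha)$, provided that bins contain few items on average. Bundle Covering reaches this situation by repeatedly gluing items in pairs. The costs of the repetitions form convergent series, so the smallest size does not enter the guarantee.

#### The Strategy of Bundle Covering

For $\delta\in(0,1]$, the *$\delta$-grouping* of a supply is defined as follows. Scan its sizes in decreasing order. Close the current class as soon as its rate is at least $\delta(1+P)$, where $P$ is the total rate of all earlier classes. Round each closed class down to its smallest size, and discard an unfinished last class.

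**Lemma 8.** *If $|r|\le m$ and $\mathrm{LP}(r)\le1$, then the $\delta$-grouping $r'$ of $r$ has at most $\log_2(1+m)/\delta$ sizes, each of rate at least $\delta$. Moreover, $\mathrm{LP}(r)-2\delta\le\mathrm{LP}(r')\le\mathrm{LP}(r)$.*

*Proof.* Every class has rate at least $\delta$ and multiplies $1+P$ by at least $1+\delta\ge2^\delta$. This bounds the number of classes.

For any $s$, the classes closed while scanning the sizes of at least $s$ have total rate $\bar r'(s)$. Hence $\bar r(s)\le\bar r'(s)+\delta(1+\bar r'(s))$. Lemma 4 gives $(1+\delta)\mathrm{LP}(r')\ge\mathrm{LP}(r)-\delta$ and $\mathrm{LP}(r')\le\mathrm{LP}(r)\le1$. The claim follows. ∎

Assume first that $k>1/\alpha$, and put $\delta=\alpha/17$. Let $r_0$ be the $\delta$-grouping of $\hat f/\mathrm{LP}(\hat f)$.

For each size $s$ of $r_0$, create an infinite sequence of *placeholders* of size $s$. The $j$th has *due time* $(j-1)/r_0(s)$. Due times are only a planning device, and the items may arrive in any order.

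A *bundle* is a finite nonempty set of placeholders, together with a nominal size that is at most their total size. Its due time is the latest due time of its members. A *$\Delta$-timetable* for a supply $r$ is a family of disjoint bundles such that, for all $s$ and $t$, at least $(t-\Delta)r(s)$ bundles of nominal size $s$ are due strictly before $t$.

The placeholders themselves form a $0$-timetable for $r_0$. Grouping a supply, or lowering its rates, preserves the delay $\Delta$, since we can round down or discard the bundles accordingly.

**Lemma 9.** *Take a $\Delta$-timetable for $r$ and positive numbers with $z_1+\dots+z_l\le r(s)$. From the bundles of size $s$ one can form $l$ disjoint infinite lists such that, for all $i$ and $t\ge\Delta$, the first $\lfloor(t-\Delta)z_i\rfloor$ bundles of list $i$ are due before $t$.*

*Proof.* Give position $j\ge1$ of list $i$ the key $j/z_i$. Fill the positions in order of key, taking the bundles in order of due time. At most $(t-\Delta)r(s)$ positions have key at most $t-\Delta$, so all of them receive bundles due before $t$. ∎

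We call $z_i$ the rate of list $i$. The next lemma is the main step of the construction.

**Lemma 10.** *Let $m\ge4$, $|r|\le m$, $\mathrm{LP}(r)\le1$, $\varepsilon\in(0,1]$, and $q=\log_2(1+m)/\varepsilon$. A $\Delta$-timetable for $r$ can be turned into a $(\Delta+32q/m)$-timetable for a supply $r^+$ with*
$$|r^+|\le\tfrac34m,\qquad\mathrm{LP}(r)-4\varepsilon\le\mathrm{LP}(r^+)\le\mathrm{LP}(r).$$

*Proof.* Take the $\varepsilon$-grouping of $r$ and an optimal solution $x$ for it. Lower the rates to the amounts that $x$ uses. The resulting supply $r'$ has at most $q$ sizes and a $\Delta$-timetable, and $\mathrm{LP}(r)-2\varepsilon\le\mathrm{LP}(r')\le\mathrm{LP}(r)$.

A *pair* is a two-element multiset $e$ of sizes of $r'$. For a nonnegative vector $z$ indexed by pairs, its *load* on $s$ is $\sum_ee(s)z_e$. If no load exceeds the corresponding rate, let $r'[z]$ be the supply obtained by gluing an amount $z_e$ of each pair $e$. Then $|r'[z]|=|r'|-\sum_ez_e$.

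**Pairing.** Pair up the members of each configuration of $x$, leaving at most one member single. Let $z$ record the total amount of each pair. Since $\sum_Kx_K\le1$,
$$\sum_ez_e\ge\tfrac12(|r'|-1).$$
The glued configurations are feasible for $r'[z]$. Together with Lemma 4, this gives $\mathrm{LP}(r'[z])=\mathrm{LP}(r')$.

**Reducing the number of pairs.** Form the at most $q$ classes of the $\varepsilon$-grouping of $r'[z]$. Consider the nonnegative vectors, supported within the support of $z$, that agree with $z$ in

- the load on each size of $r'$, and
- for each class, the total amount of the pairs whose sum belongs to that class.

These are at most $2q$ linear equations, and $z$ satisfies them. So they have a nonnegative solution $z^*$ with at most $2q$ nonzero entries. The load equations give $\sum_ez^*_e=\sum_ez_e$.

Each class has the same rate in $r'[z^*]$ as in $r'[z]$. Rounding these classes down, and discarding all other sizes, therefore produces the same supply from both. By Lemmas 4 and 8,
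$$\mathrm{LP}(r'[z^*])\ge\mathrm{LP}(r)-4\varepsilon.$$

**Undoing rare pairs.** Let $\theta=m/(32q)$. Put $z^+_e=z^*_e-\theta$ if $z^*_e\ge2\theta$, and $z^+_e=0$ otherwise. Let $r^+=r'[z^+]$.

The supply $r^+$ arises from $r'$ by gluing, and $r'[z^*]$ arises from $r^+$ by further gluing. Lemma 4 thus gives both bounds on $\mathrm{LP}(r^+)$. Each of at most $2q$ entries has decreased by at most $2\theta$, so
$$|r^+|\le\frac{m+1}2+4q\theta=\frac{m+1}2+\frac m8\le\frac34m.$$

**The new timetable.** Leave the bundles of a size unchanged if its load under $z^+$ is zero. For every other size $s$, apply Lemma 9. Form one list of rate $z^+_e$ for each occurrence of $s$ in a pair $e$ with $z^+_e>0$, and one list for the remaining rate.

All these rates are at least $\theta$. For the remaining rate, this holds because we subtracted $\theta$ from each retained pair. A list of rate $y\ge\theta$ begins with at least
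$$\lfloor(t-\Delta)y\rfloor\ge(t-\Delta-1/\theta)y$$
bundles due before $t$.

For each retained pair $\{s,s'\}$ and each $j$, unite the $j$th bundles of its two lists into one bundle of nominal size $s+s'$. Together with the unpaired bundles, these form a $(\Delta+1/\theta)$-timetable for $r^+$. ∎

**Algorithm 1: $\mathrm{BC}_\alpha$.**

1. Create the placeholders for $r_0$. Put $m_j=4(4/3)^j$, and choose $J\ge0$ with $|r_0|\le m_J$.
2. For $j=J,J-1,\dots,1$, apply Lemma 10 with $m=m_j$ and $\varepsilon=\delta/\sqrt{m_j}$.
3. Take the $\delta$-grouping of the resulting supply.
4. Compute a basic optimal solution $x$. For each configuration $K$ with $x_K>0$, use Lemma 9 to give each member of $K$ a list of rate $x_K$. For every $j$, the $j$th bundles of these lists form a *planned bin*.
5. When an item arrives, round it down to the nearest size of $r_0$, and let it take the first free placeholder of that size. Put it in the planned bin containing that placeholder. If there is no such size or bin, put it in a separate bin.

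If $k\le1/\alpha$, which includes $\alpha=0$, we instead take $r_0=\hat f/\mathrm{LP}(\hat f)$ and omit Steps 2 and 3. In both cases, the plan is fixed before any item arrives.

#### Analysis of $\mathrm{BC}_\alpha$

*Proof of Theorem 2(1).* We prove the stronger inequality
$$\mathrm{BC}_\alpha(\sigma)\ge(1-\alpha)\mathrm{LP}(\sigma)-C\mu(\eta+1).\tag{4}$$
Put $t=n\,\mathrm{LP}(\hat f)$. By Lemma 4, $\mathrm{LP}(\sigma)\le t+\eta$. A planned bin is covered once all its placeholders are taken.

Suppose $k\le1/\alpha$. The solution $x$ has value $1$ and uses at most $k$ configurations. So at least $t-k$ planned bins have all their placeholders due before $t$. Each size $s$ has $\lceil tr_0(s)\rceil$ placeholders due before $t$, and at least $tr_0(s)-2\eta$ items of that size arrive. Each missing item spoils at most one bin. Hence
$$\mathrm{BC}_\alpha(\sigma)\ge t-k-k(2\eta+1)\ge\mathrm{LP}(\sigma)-3k(\eta+1).$$

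Now suppose $k>1/\alpha$. Since $\frac34m_j=m_{j-1}$, every application in Step 2 is valid, and the total rate afterwards is at most $4$. The final supply thus has at most $3/\delta$ sizes. Its LP value is at least
$$1-2\delta-4\delta\sum_{j\ge1}m_j^{-1/2}-2\delta\ge1-17\delta=1-\alpha,$$
because $\sum_{j\ge1}m_j^{-1/2}=\frac32+\sqrt3<\frac{13}4$. Its timetable has delay
$$\Delta\le\frac{32}\delta\sum_{j\ge1}\frac{\log_2(1+m_j)}{\sqrt{m_j}}=O(1/\delta).$$

The items rounded to a size $s$ of $r_0$ are those in an interval of sizes, so there are at least $tr_0(s)-2\eta$ of them. Since $r_0(s)\ge\delta$, this is at least $t'r_0(s)$, where $t'=t-2\eta/\delta$. Therefore every placeholder due before $t'$ is taken. If $t'\ge\Delta$, Lemma 9 gives
$$\mathrm{BC}_\alpha(\sigma)\ge\sum_K\lfloor(t'-\Delta)x_K\rfloor\ge(1-\alpha)(t'-\Delta)-3/\delta.$$
If $t'<\Delta$, the last expression is negative and is still a lower bound. Substituting $t\ge\mathrm{LP}(\sigma)-\eta$ proves (4). ∎

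*Proof of the upper bound in Theorem 1.* Let $n_0$ be the least positive integer for which $n_0\hat f$ is integral. If there is none, no nonempty input is perfectly predicted. Otherwise, the count vector of every perfectly predicted input is an integer multiple of $n_0\hat f$.

Divide the items into epochs $i=0,1,\dots$. For each size $s$ separately, epoch $i$ receives the next $4^in_0\hat f(s)$ items of that size. Put $t_i=4^in_0\mathrm{LP}(\hat f)$. Epoch $i$ is served by its own copy of Bundle Covering, with parameter $\min\{1,t_i^{-1/2}\}$. As an exception, the first epoch with $t_i\ge k^2$ receives all remaining items and uses $\mathrm{BC}_0$.

If $\eta=0$, the subsequence of each epoch is perfectly predicted, and the LP values of these subsequences sum to $\mathrm{LP}(\sigma)$. An ordinary epoch falls short of its LP value by $O(\sqrt{t_i})$. This follows from (4) if $t_i\ge1$, and is trivial otherwise. The exceptional epoch falls short by at most $Ck\le C\sqrt{t_i}$.

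Every nonempty epoch has $t_i\le4\mathrm{LP}(\sigma)$, and every ordinary epoch has $t_i<k^2$. Summing the geometric series bounds the loss by $O(\min\{k,\sqrt{\mathrm{LP}(\sigma)}\})$. By (1), $\mathrm{LP}(\sigma)\le3\,\mathrm{OPT}(\sigma)$ unless $\mathrm{OPT}(\sigma)=0$, in which case there is no loss. ∎

### 3.4 A Family of Hybrid Algorithms

For small errors, Bundle Covering already matches the trade-off of Section 3.2. For larger errors, we divide the input between two algorithms, as in [5].

*Proof of the lower bound on $R$ in Theorem 3.* Recall that $\phi=\sqrt\xi+\xi/\alpha$.

Suppose $\phi\le1/(4C)$, and run $\mathrm{BC}_\beta$ with $\beta=\min\{\alpha,\sqrt\xi\}$. By (4), it is $(1-\alpha)$-consistent, and its ratio at error $\xi$ is at least
$$1-\beta-C\xi/\beta\ge1-2C\phi\ge\frac1{1+4C\phi}.$$

Now suppose $\phi>1/(4C)$. Let $\mathcal A$ be $\mathrm{BC}_{4C\xi}$ if $4C\xi\le\frac14$, and DNF otherwise. Put $\ell=\lceil8C\xi/\alpha\rceil$. Send every $\ell$th item of each size to $\mathcal A$, and all other items to $\mathrm{BC}_0$.

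Consider the subsequence with share $\lambda\in\{1/\ell,1-1/\ell\}$. Each of its counts differs by less than $1$ from $\lambda$ times the count in $\sigma$. So its error is at most $\lambda\eta+2k$, and its LP value is at least $\lambda\mathrm{LP}(\sigma)-k$. Below, $O(1)$ may depend on $k$, $\alpha$, and $\xi$.

If $\eta=0$, then $\mathrm{BC}_0$ covers $(1-1/\ell)\mathrm{LP}(\sigma)-O(1)$ bins. By (4) or (1), $\mathcal A$ covers at least $(1-8C\xi)\mathrm{LP}(\sigma)/\ell-O(1)$ bins. The consistency is thus at least $1-8C\xi/\ell\ge1-\alpha$.

If $\eta\le\xi\,\mathrm{OPT}(\sigma)$, then $\mathcal A$ alone covers $\mathrm{LP}(\sigma)/(2\ell)-O(1)$ bins. For DNF this follows from (1). For $\mathrm{BC}_{4C\xi}$, (4) gives at least
$$\frac34\cdot\frac{\mathrm{LP}(\sigma)}\ell-\frac1{4\xi}\cdot\frac\eta\ell-O(1)\ge\frac{\mathrm{LP}(\sigma)}{2\ell}-O(1).$$
Finally, $2\ell\le2+16C\phi\le1+20C\phi$. In both cases, $R(\alpha,\xi)\ge1/(1+20C\phi)$. ∎

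## 4 Known-Length Setting

For comparison, we record what happens when $n$ is given. The proof is the standard matching of items to a precomputed solution, as used for bin packing in [17].

**Proposition 11.** *Given $\hat f$ and $n$, a deterministic algorithm covers at least $\mathrm{OPT}(\sigma)-2\lceil\eta\rceil$ bins.*

*Proof.* Let $\pi$ be the multiset with $N_\pi(s)=\lfloor n\sum_{s'\ge s}\hat f(s')\rfloor$. Then $|N_\pi(s)-N_\sigma(s)|\le\lceil\eta\rceil$ for all $s$. After the $\lceil\eta\rceil$ largest items of $\sigma$ are deleted, the others can be matched to distinct items of $\pi$ that are at least as large. Hence $\mathrm{OPT}(\pi)\ge\mathrm{OPT}(\sigma)-\lceil\eta\rceil$.

Regard the items in an optimal covering of $\pi$ as placeholders. Each arriving item takes the largest free placeholder not exceeding its size, if there is one.

Suppose some placeholder stays free, and let $s$ be the smallest size of such a placeholder. Every item of size at least $s$ took a placeholder of size at least $s$. So at most $N_\pi(s)-N_\sigma(s)\le\lceil\eta\rceil$ placeholders stay free, and each spoils at most one bin. ∎

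## 5 Concluding Remarks

We determined, up to constant factors and in the worst case over the set of sizes, the additive loss and the error tolerance that frequency predictions allow in online bin covering. Because our bounds hide constants, they do not settle the gap between the robustness values $\alpha$ and $2\alpha$ in [5].

Two further questions remain. On $F_k$ with $\alpha$ near $1/k$, the optimal additive term lies between $k/2^{O(\sqrt{\log k})}$ and $O(k)$, and we do not know whether it is $o(k)$. Also, the hybrid algorithm of Section 3.4 is tuned to $\xi$. It is open whether a single $(1-\alpha)$-consistent algorithm can have ratio $\Omega(\alpha/\xi)$ for all $\xi\in[\alpha,1]$ at once.
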